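# Overall type I error of bootstrap hot spot maps: a logarithmic law for the Getis–Ord statistic under the Benjamini–Hochberg adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hot spot map is obtained by testing the local Getis–Ord statistic at every location and adjusting the p-values by the Benjamini–Hochberg procedure. The bootstrap is known to be strongly consistent at a single location. We ask whether the whole map keeps its nominal level $\alpha$. Let the observations be i.i.d. from a continuous distribution with non-zero mean and finite variance, and let each location have at most $k$ neighbors, with $k$ fixed. We prove that the upper limit of the probability of reporting a hot spot is at most $\alpha(\log k+8)$. The logarithm is necessary. For a single distribution with a smooth density and an arbitrarily light tail, this upper limit is at least $1-k^{-\alpha}$ for block weights and at least $1-k^{-c\alpha}$ for distance bands on a lattice, where $c>0$ depends on the dimension. For positive data with a regularly varying tail of index greater than two, homogeneous weights and $\alpha<1/8$, we identify the limit. It is $\alpha$ for exact p-values, whereas for bootstrap p-values it is the rejection probability of a Simes test on the neighbors of the sample maximum. The latter can exceed $\alpha$ on the rook lattice and can be arbitrarily close to one on suitable graphs.

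**MSC:** Primary 62G09; secondary 62J15, 62M30

**Keywords:** Local spatial statistic; Bootstrap; False discovery rate; Simes inequality; Regular variation

## 1 Introduction

Local statistics such as Getis and Ord's $G_i$ [12] and Anselin's LISAs [1] are usually tested at all $n$ locations of a study region, and the significant locations are displayed on a map. Caldas de Castro and Singer [7] recommended the procedure of Benjamini and Hochberg [4] (BH) for the resulting multiple testing problem. Yan et al. [23] proposed computing the p-values by the bootstrap. Mei, Xu and Chen [18] proved that this bootstrap is strongly consistent in the Kolmogorov distance at a given location. They then combined it with BH, in order to control the overall type I error, in an analysis of the Boston housing data.

The consistency theorem does not cover that last step, because under the null hypothesis BH depends on p-values of order $1/n$. General results on BH do not settle it either. When all hypotheses are true, its error is the size of the Simes test [22]. This size is at most $\alpha$ under positive regression dependence [5], but can be of order $\alpha\log n$ under arbitrary dependence [13].

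Nguyen and Fithian [20] studied p-values with a dependency graph. Their upper bound, which allows false hypotheses, is asymptotically linear in the degree of the graph. It does not apply directly here, since every bootstrap p-value depends on the whole sample. Failures of BH have recently been found for Gaussian tests in the presence of signals [10, 15] and for conditionally i.i.d. p-values [16]. In those examples the dependence can be designed. In a hot spot map it is dictated by the overlap of neighborhoods, and only the marginal distribution of the data is free.

The closest work is that of Clarke and Hall [8] on moving averages. Under regularity conditions on the tail, they showed that light tails produce no clusters of false discoveries, so that calibration as if under independence is asymptotically correct. They also described the clusters produced by heavy tails.

This paper determines the order of the worst asymptotic error of the bootstrap $G_i$ map under the assumptions of [18], for neighborhoods of bounded size $k$. On lattice distance bands the order is $\min\{1,\alpha\log k\}$, and lightness of the tail alone gives no protection. We also show that for regularly varying tails the bootstrap itself can cause a failure, since the same map computed from the exact null distribution has limiting error $\alpha$. Unlike the classical failure of the bootstrap for the mean [3], this occurs with finite variance.

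Section 2 states the theorems and Sect. 3 proves them. Section 4 applies them to common spatial linkage matrices, and Sect. 5 discusses their scope.

## 2 Main results

Let $W=(w_{ij})_{n\times n}$ be a symmetric binary linkage matrix with zero diagonal. Write $B_i=\{j:w_{ij}=1\}$ and $k_i=|B_i|$. Let $\mathscr F$ be the class of continuous distributions with mean $\mu\ne0$ and finite variance $\sigma^2$, and let $X_1,\dots,X_n$ be i.i.d. from $F\in\mathscr F$. In the normalization of [18],

$$G_i=\frac{n-1}{\sqrt{k_i}}\,\frac{S_i-k_i\bar X}{\sum_{j\neq i}X_j},\qquad S_i=\sum_{j\in B_i}X_j .$$

A ratio with zero denominator is read as zero. Let $G_i^*$ be the same statistic computed from $n$ independent draws from the empirical distribution $F_n$, and let $P^*$ and $E^*$ refer to these draws. The bootstrap and exact p-values are

$$p_i=P^*(G_i^*\ge G_i),\qquad p_i^0=P(G_i\ge g)\big|_{g=G_i}.$$

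Thus no Monte Carlo error is involved. Isolated locations receive the p-value one and play no role below.

Put $N(t)=\#\{i:p_i\le t\}$. At level $\alpha\in(0,1)$, BH reports

$$R=\max\{0\le r\le n:\ N(\alpha r/n)\ge r\}$$

hot spots. The overall type I error is $e_n(\alpha,F)=P(R\ge1)$. It equals the false discovery rate, since every discovery is false. We write $e_n^0(\alpha,F)$ for the error obtained with the $p_i^0$.

**Theorem 1** *Let $k\ge1$ be fixed, and suppose that $\max_i k_i\le k$ for all $n$. For every $F\in\mathscr F$ and $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}e_n(\alpha,F)\le\alpha(\log k+8).$$

The remaining results concern regions that look the same around almost every location.

**Definition 1** A *homogeneous design* consists of an infinite vertex-transitive graph $\Gamma$ of finite degree $k\ge2$, not necessarily connected, and sets $D_n$ of $n$ vertices. All but $o(n)$ vertices of $D_n$ are required to have all their neighbors in $D_n$. The locations are the elements of $D_n$, and $W$ is the adjacency matrix of the induced subgraph.

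For a set $A$ of vertices, let $m(A)$ be the number of its common neighbors in $\Gamma$. Fix a vertex $o$, and let $m_j=m(A)$ for a uniformly random $j$-element set $A$ of neighbors of $o$. Define

$$\theta(j,r)=E\left(\frac{\mathbb I_{\{m_j\ge r\}}}{m_j}\right),\qquad \lambda(\Gamma)=\sum_{r=1}^{k}\ \max_{2\le j\le k}\theta(j,r). \tag{1}$$

Section 4 shows that $\lambda(\Gamma)\ge\log k$ for block weights and $\lambda(\Gamma)\ge c\log k$ for lattice distance bands.

**Theorem 2** *Let $\psi:[0,\infty)\to[1,\infty)$ be increasing. There is a distribution $F\in\mathscr F$ on $(0,\infty)$, with a $C^\infty$ density and $E\psi(X_1)<\infty$, such that for every homogeneous design and every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}e_n(\alpha,F)\ge1-\exp\{-\alpha\lambda(\Gamma)\}.$$

*The same inequality holds for $e_n^0(\alpha,F)$.*

For $\rho>2$, let $\mathscr R_\rho\subset\mathscr F$ be the class of continuous distributions on $(0,\infty)$ whose tail $\bar F=1-F$ is regularly varying with exponent $-\rho$. Let $H_m(x)=P(X_1+\dots+X_m\ge x)$. Place i.i.d. variables with distribution $F$ on $\Gamma$ and, with neighborhoods taken in $\Gamma$, set

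$$U_i=H_{k-1}\Big(\sum_{j\in B_i\setminus\{o\}}X_j\Big),\qquad i\in B_o .$$

These are $k$ uniform variables. The Simes test applied to them rejects with probability

$$s(\alpha,F)=P\big(\#\{i\in B_o:U_i\le\alpha r/k\}\ge r\ \text{ for some }1\le r\le k\big). \tag{2}$$

**Theorem 3** *For every homogeneous design, $\rho>2$, $F\in\mathscr R_\rho$ and $0<\alpha<1/8$,*

$$\lim_{n\to\infty}e_n^0(\alpha,F)=\alpha,\qquad \lim_{n\to\infty}e_n(\alpha,F)=s(\alpha,F).$$

**Theorem 4** *Let $\rho>2$.*

(i) *For every homogeneous design,*

$$\liminf_{\alpha\downarrow0}\ \sup_{F\in\mathscr R_\rho}\frac{s(\alpha,F)}{\alpha}\ge\lambda(\Gamma).$$

(ii) *For every $0<\alpha<1/8$ and $\varepsilon>0$, there are a homogeneous design and an $F\in\mathscr R_\rho$ with $s(\alpha,F)>1-\varepsilon$.*

**Remark 1** All these distributions satisfy the assumptions of the consistency theorem [18, Theorem 1]. Nevertheless, in the setting of Theorem 4(ii), replacing the exact null distribution by its bootstrap approximation raises the limiting error of the map from $\alpha$ to more than $1-\varepsilon$.

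## 3 Proofs of the main results

### 3.1 Preliminaries and lemmas

Changing the sign of all observations leaves $G_i$ unchanged, so we assume $\mu>0$. We write $(n)_j=n(n-1)\cdots(n-j+1)$, and "with high probability" means with probability tending to one.

Let $\bar X_{-i}$ be the mean of the observations other than $X_i$, and put $T_i=S_i-k_iX_i/n$. When $\bar X_{-i}\neq0$,

$$\sqrt{k_i}\,G_i=\frac{T_i}{\bar X_{-i}}-\frac{k_i(n-1)}{n}. \tag{3}$$

Let $Q_m(x)=P^*(X_1^*+\dots+X_m^*\ge x)$.

**Lemma 1** (see [17]) *Let $f_1,\dots,f_n$ be square integrable functions of independent variables, and let each variable enter at most $K$ of the functions. Then $\operatorname{Var}(\sum_i f_i)\le K\sum_i\operatorname{Var}(f_i)$.*

*Proof* In the Hoeffding decomposition of the sum, each non-constant component receives contributions from at most $K$ functions. Apply the Cauchy–Schwarz inequality to each component. □

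**Lemma 2** ([2, Theorem 1]) *Let $Z=\sum_a I_a$ be a finite sum of indicators. Suppose that each $a$ has a set $\mathcal N_a\ni a$ such that $I_a$ is independent of $(I_b)_{b\notin\mathcal N_a}$. Then*

$$|P(Z=0)-e^{-EZ}|\le\sum_a\sum_{b\in\mathcal N_a}EI_a\,EI_b+\sum_a\sum_{b\in\mathcal N_a\setminus\{a\}}E(I_aI_b).$$

**Lemma 3** *Let the degrees be bounded, $F\in\mathscr F$, and $E|X_1|^\beta<\infty$ for some $\beta>2$. For each $\delta>0$, with high probability,*

$$Q_{k_i}(S_i+\delta)-n^{-2}\le p_i\le Q_{k_i}(S_i-\delta)+n^{-2}\quad\text{for all }i.$$

*If all moments are finite, the same holds with $p_i^0$ and $H_{k_i}$ in place of $p_i$ and $Q_{k_i}$.*

*Proof* With high probability $\max_j|X_j|\le n^{1/\beta}$, $\bar X\ge\mu/2$, and the sample variance is at most $2\sigma^2$. Bernstein's inequality then gives, for large $n$,

$$P^*(|\bar X^*-\bar X|>n^{-1/2}\log n)\le n^{-2}.$$

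Outside this bootstrap event, all $\bar X_{-i}$ and $\bar X^*_{-i}$ are within $O(n^{-1/2}\log n)$ of $\bar X$. Hence both $\bar XT_i/\bar X_{-i}-S_i$ and $\bar XT_i^*/\bar X^*_{-i}-S_i^*$ are $O(n^{1/\beta-1/2}\log n)$, uniformly in $i$. The first claim follows from (3).

If all moments are finite, the Markov and Marcinkiewicz–Zygmund inequalities show that the event

$$\{\max_j|X_j|\le n^{1/4},\ |\bar X-\mu|\le n^{-1/3}\}$$

has probability at least $1-n^{-2}$ for large $n$. On it, $\mu T_i/\bar X_{-i}-S_i=O(n^{-1/12})$. Apply this to the sample and to an independent copy. □

For Theorem 1 we need an argument that uses only two moments and no smoothness of the tail. Given the order statistics, the p-value at a location of degree $m$ is a function $\pi_m(x)$ of $x=(x_0,\dots,x_m)$, the values at the location and at its neighbors. We define $\pi_m$ for every vector of sample values, repetitions included, by inserting in (3)

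$$T(x)=x_1+\dots+x_m-mx_0/n,\qquad \bar X(x)=(n\bar X-x_0)/(n-1).$$

**Lemma 4** *Let $F\in\mathscr F$. There are functions $\gamma_n$ of the order statistics, with $\gamma_n\to1$ almost surely, such that for $1\le m\le k$ and $t\ge0$,*

$$\gamma_nF_n^{m+1}(\pi_m\le t)\le2t,\qquad \gamma_n\int(t-\pi_m)_+\,dF_n^{m+1}\le t^2/2 .$$

*Here $F_n^{m+1}$ is the product measure.*

*Proof* Let $K(x,y)$ be the bootstrap probability that $G_i^*$ is at least the statistic associated with $x$, given that the resampled values at the location and its neighbors are $y$. Then $\pi_m(x)=\int K(x,y)\,dF_n^{m+1}(y)$. Let $V^*$ be the sum of the other $n-m-1$ draws, and put

$$\xi(x,y)=\frac{y_1+\dots+y_m+V^*}{(n-1)\bar X(x)}.$$

Almost surely $\max_j|X_j|=o(\sqrt n)$ and $\bar X\to\mu$. Also almost surely, the bootstrap law of $n^{-1/2}\{V^*-(n-m-1)\bar X\}$ tends to $N(0,\sigma^2)$ [6, Theorem 2.1]. By the theorems of Slutsky and Pólya, the laws of $\sqrt n(\xi-1)$ and $\sqrt n(1/\xi-1)$ both tend to $N(0,\sigma^2/\mu^2)$ in the Kolmogorov distance, uniformly in $x,y$. By (3), uniformly in $x,y$,

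$$K(x,y)=P^*\{T(y)\ge \xi(x,y)T(x)\}+o(1),$$

$$K(y,x)=P^*\{T(y)\le T(x)/\xi(y,x)\}+o(1).$$

The sets $\{u:T(y)\ge uT(x)\}$ and $\{u:T(y)\le uT(x)\}$ are intervals that cover the line. Since $\xi(x,y)$ and $1/\xi(y,x)$ have asymptotically the same law, $K(x,y)+K(y,x)\ge\gamma_n$ for all $x,y$, with $\gamma_n\to1$.

Let $\mathcal E=\{\pi_m\le t\}$ and $z=F_n^{m+1}(\mathcal E)$. Integration over $\mathcal E\times\mathcal E$ gives

$$tz\ge\int_{\mathcal E}\pi_m\,dF_n^{m+1}\ge\gamma_nz^2/2.$$

This proves the first inequality. The second follows from $\int(t-\pi_m)_+\,dF_n^{m+1}\le tz-\gamma_nz^2/2$ by maximizing over $z$. □

**Remark 2** The last step is Landau's inequality for the scores of a tournament [14]. The conclusion parallels Meng's bounds for posterior predictive p-values [19].

Let $P'$ and $E'$ refer to the conditional law given the order statistics. Under it the data are a uniformly random permutation of the sample values. If $f\ge0$ depends on at most $2k+2$ locations, then

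$$E'f(X)\le\omega_nE^*f(X^*),\qquad \omega_n=\frac{n^{2k+2}}{(n)_{2k+2}}=1+O(n^{-1}). \tag{4}$$

**Lemma 5** *Under the assumptions of Theorem 1, if $\alpha<1/8$ and $L\ge1$, then*

$$\limsup_{n\to\infty}P(R>L)\le32\alpha(k+1)/L .$$

*Proof* Let $I_i=\mathbb I_{\{p_i\le t\}}$. Let $J_i$ be the indicator of $\pi_{k_i}\le t$, evaluated at the bootstrap values on $B_i\cup\{i\}$. Lemma 4 and (4) give $E^*J_i\le(2+o(1))t$ and $E'N(t)\le(2+o(1))nt$.

Write $i\approx j$ if $B_i\cup\{i\}$ and $B_j\cup\{j\}$ intersect. If they do not, then $E'(I_iI_j)\le\omega_nE'I_i\,E'I_j$. Indeed, the number of joint assignments of distinct sample values with $I_i=I_j=1$ is at most the product of the two separate counts. For the remaining pairs, Lemma 1 gives

$$\sum_{i\approx j}E^*(J_iJ_j)=\operatorname{Var}^*\Big(\sum_iJ_i\Big)+\sum_{i\approx j}E^*J_i\,E^*J_j\le(2+o(1))(k+1)nt+O(nt^2).$$

Together with (4), this yields, uniformly in $t$,

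$$\operatorname{Var}'N(t)\le(2+o(1))(k+1)nt+O(nt^2).$$

If $b<R\le2b$, then $N(2\alpha b/n)>b$. The conditional mean of this count is at most $b/2$ for large $n$. By Chebyshev's inequality,

$$P'(b<R\le2b)\le(16+o(1))\alpha(k+1)/b+O(1/n).$$

Sum over the $O(\log n)$ values $b=L,2L,4L,\dots$ below $n$, and apply Fatou's lemma to the bounded variables $P'(R>L)$. □

In a homogeneous design, call a location *interior* if its ball of radius two in $\Gamma$ lies in $D_n$. All but $o(n)$ locations are interior, and every neighbor of an interior location has degree $k$ in $D_n$. For $r\ge1$, let $\mathcal A(j,r)$ be the family of $j$-element sets $A$ with $m(A)\ge r$.

**Lemma 6** *The number of sets in $\mathcal A(j,r)$ consisting of interior locations is $n\binom kj\theta(j,r)+o(n)$. The number of sets in $\mathcal A(j,r)$ containing $o$ is $j\binom kj\theta(j,r)$.*

*Proof* Sum $\mathbb I_{\{m(A)\ge r\}}/m(A)$ over $i\in D_n$ and over all $j$-element sets $A$ of $\Gamma$-neighbors of $i$. The result is $n\binom kj\theta(j,r)$. Each interior set in $\mathcal A(j,r)$ receives total weight one, and the other sets contribute $o(n)$. By transitivity, the number of sets through a vertex does not depend on the vertex. Counting incidences between locations and sets and letting $n\to\infty$ gives the second claim. □

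Hommel's extremal example [13] places $r$ p-values at the $r$th critical value, for each $r$. The next lemma lets us imitate this with sums of i.i.d. variables.

Let $\mathcal P_1,\dots,\mathcal P_K$ be disjoint sets of sizes $j_1,\dots,j_K\ge1$. We call them *patterns* and their elements *marks*. Functions of marks are extended additively to finite multisets of marks.

**Lemma 7** *There are functions $a>0$ and $v\ge1$ on the marks, with $a(\mathcal P_r)=1$ for every $r$, that have the following property. Suppose that each of $\kappa\ge\max_rj_r$ sites independently receives at most one mark, the mark $\chi\in\mathcal P_r$ having probability*

$$w(\chi)=\tau^{a(\chi)}\{(\kappa)_{j_r}\}^{-1/j_r}. \tag{5}$$

*Let $\mathcal M$ be the multiset of marks received. Then, as $\tau\to0$, uniformly in $\kappa$,*

$$P\{v(\mathcal M)>v(\mathcal P_r)-1\}\le(r+o(1))\tau,\qquad r=1,\dots,K. \tag{6}$$

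*This remains true if the probabilities (5) are multiplied by factors $1+o(1)$.*

*Proof* Distinguish one mark $\chi_r$ in each pattern. Give the other marks small positive weights $a(\chi)$ that, together with $1$, are linearly independent over the rationals. Define $a(\chi_r)>0$ by $a(\mathcal P_r)=1$. If $\mathcal M$ has multiplicities $n_\chi$, then

$$a(\mathcal M)=\sum_rn_{\chi_r}+\sum_r\sum_{\chi\in\mathcal P_r\setminus\{\chi_r\}}(n_\chi-n_{\chi_r})a(\chi).$$

Hence $a(\mathcal M)=1$ if and only if $\mathcal M$ is a pattern.

Put $v(\chi_r)=Ca(\chi_r)+K-r$, and $v(\chi)=Ca(\chi)$ for the other marks. Then $v(\mathcal P_r)=C+K-r$. Only finitely many multisets have $a(\mathcal M)<1$. We can therefore choose $C$ so large that all of them have $v(\mathcal M)\le C-1$, and also that $v\ge1$.

The event in (6) now implies that $\mathcal M$ is one of $\mathcal P_1,\dots,\mathcal P_r$, or that $a(\mathcal M)>1$. Each pattern $\mathcal P_l$ has probability at most $(\kappa)_{j_l}\prod_{\chi\in\mathcal P_l}w(\chi)=\tau$.

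If $a(\mathcal M)>1$, then $\mathcal M$ contains one of finitely many minimal multisets $\mathcal M'$ with $a(\mathcal M')>1$. Since $(\kappa)_j\ge(\kappa/e)^j$, we have $\kappa w(\chi)\le e\tau^{a(\chi)}$. Thus $P(\mathcal M\supseteq\mathcal M')=O(\tau^{a(\mathcal M')})=o(\tau)$. All products used here have a bounded number of factors, which gives the last assertion. □

### 3.2 Proofs of the theorems

*Proof of Theorem 1* The bound is trivial for $\alpha\ge1/8$, so let $\alpha<1/8$. Put $L=32(k+1)$ and

$$\varphi(u)=\begin{cases}2-u,&0\le u\le1,\\ 1/u,&1\le u\le L,\\ (2L-u)_+/L^2,&u\ge L.\end{cases}$$

This function is convex and non-increasing, with $\int_0^\infty\varphi=\log L+2$. If $R=r\in[1,L]$, then at least $r$ locations have $np_i/\alpha\le r$. Therefore

$$\mathbb I_{\{1\le R\le L\}}\le\sum_i\varphi(np_i/\alpha).$$

The function $\varphi$ is a non-negative mixture of the functions $u\mapsto(t-u)_+$, whose integrals are $t^2/2$. The second inequality of Lemma 4 and (4) therefore give, almost surely for large $n$,

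$$P'(1\le R\le L)\le\frac{\omega_n}{\gamma_n}\,\alpha(\log L+2).$$

By Fatou's lemma and Lemma 5, $\limsup_n e_n\le\alpha(\log L+3)$. Finally, $L\le64k$ and $\log64+3<8$. □

*Proof of Theorem 2* We may assume $\psi(x)\ge e^x$. A *type* consists of an integer $k\ge2$, sizes $j_1,\dots,j_k\in\{2,\dots,k\}$ and a rational $\alpha'\in(0,1)$. For each type, fix the functions $a,v$ of Lemma 7. Assign types to stages $l=1,2,\dots$ so that each type occurs infinitely often.

*The distribution.* Let $X=Y+V$, where $V$ has a $C^\infty$ density supported on $[0,1]$ and is independent of the discrete variable $Y\ge0$. We construct the law of $Y$ in stages, starting with $n_0=1$ and $b_1=1$.

At stage $l$, put $h_l=kb_l+2$. For each mark $\chi$ of the current type, an observation receives the stage-$l$ mark $\chi$ with probability (5), where $\kappa=k$ and $\tau=\alpha'/n_l$. In that case $Y=h_lv(\chi)$. Let $b_{l+1}$ be one plus the largest value of $Y$ assigned so far. It does not depend on $n_l$. Choose $n_l>n_{l-1}$ so large that the total probability assigned at stage $l$ is at most

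$$2^{-l}/\max\{n_{l-1},\psi(b_{l+1})\}.$$

All these cases are mutually exclusive, and the remaining probability goes to $Y=0$. The density of $X$ is a locally finite mixture of smooth densities, and $E\psi(X)\le\psi(1)+1$.

*Patterns give small p-values.* Fix a design, a level $\alpha$ and a rational $\alpha'\in(0,\alpha)$. Let $j_r$ attain the maximum in the $r$th term of (1). Let $n=n_l\to\infty$ along the stages of this type.

With probability at least $1-2^{-l}$, no observation has a mark of a later stage. On that event, any $k$ sample values whose stage-$l$ marks form $\mathcal M$ have their sum in

$$[h_lv(\mathcal M),\ h_lv(\mathcal M)+kb_l].$$

Suppose that $k_i=k$ and that the stage-$l$ marks in $B_i$ include $\mathcal P_r$. Then $S_i\ge h_lv(\mathcal P_r)$. Hence $k$ bootstrap draws with sum at least $S_i-1$ must satisfy $v(\mathcal M)>v(\mathcal P_r)-1$.

Since all patterns have at least two marks, $a(\chi)<1$ and $nw(\chi)\to\infty$. The empirical frequency of each mark is therefore $w(\chi)(1+o_P(1))$. By Lemmas 3 and 7, with high probability, all such $i$ and $r$ satisfy

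$$p_i\le(r+o_P(1))\alpha'/n+n^{-2}\le\alpha r/n. \tag{7}$$

The same argument applies to $p_i^0$, because later stages add at most $k2^{-l}/n=o(1/n)$ to the exact tail probability.

*Patterns occur often enough.* A *configuration* consists of an index $r$, a set $A\in\mathcal A(j_r,r)$ of interior locations, and a bijection from $A$ to $\mathcal P_r$. It *occurs* if the locations in $A$ carry the prescribed stage-$l$ marks. This has probability $\tau/(k)_{j_r}$. By Lemma 6, the number $Z$ of configurations that occur satisfies

$$EZ=\sum_r\Big\{n\binom k{j_r}\theta(j_r,r)+o(n)\Big\}\frac{j_r!\,\alpha'}{n\,(k)_{j_r}}\longrightarrow\alpha'\lambda(\Gamma).$$

Each configuration shares a location with a bounded number of others and is independent of the rest. Two distinct configurations that can occur together have different sets $A$. Their joint occurrence thus requires a complete pattern and at least one further mark, which has probability $o(1/n)$. Lemma 2 gives

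$$P(Z\ge1)\to1-e^{-\alpha'\lambda(\Gamma)}.$$

If a configuration with index $r$ occurs, then (7) applies to all common neighbors of $A$. There are at least $r$ of them, so $R\ge1$. Letting $\alpha'\uparrow\alpha$ completes the proof. □

*Proof of Theorem 3* Choose $u_n$ with $n\bar F(u_n)=1$. Let $M_1>M_2>\cdots$ be the ordered observations and $o_1,o_2,\dots$ their locations. The variables $n\bar F(M_l)$ converge jointly in distribution to the points $\zeta_1<\zeta_2<\cdots$ of a unit Poisson process. By regular variation, the $M_l/u_n$ converge jointly to the $\zeta_l^{-1/\rho}$.

Call an observation *large* if it exceeds $\varepsilon_nu_n$. Since $n\bar F(\varepsilon u_n)\to\varepsilon^{-\rho}$ for fixed $\varepsilon$, we can let $\varepsilon_n\to0$ so slowly that, with high probability:

- there are at most $\log n$ large observations;
- all of them are at interior locations;
- no two of them have a common neighbor.

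For each fixed $l$, both $M_l$ and $M_l-M_{l+1}$ are of larger order in probability than $\varepsilon_nu_n+1$.

*Bootstrap p-values.* Fix a real $y$. The $k$-tuples that contain $M_1$ exactly once contribute $(k/n)\{H_{k-1}(y)+o_P(1)\}$ to $Q_k(M_1+y)$. With high probability, every other tuple with sum at least $M_1+y$ has two large entries. Such tuples have bootstrap probability $O(n^{-2}\log^2n)$. Hence

$$nQ_k(M_1+y)\xrightarrow{P}kH_{k-1}(y).$$

By monotonicity and continuity, the convergence is locally uniform in $y$.

Given $o_1$ and $M_1$, the other observations are i.i.d. from $F$ conditioned on $(0,M_1)$, and this law tends to $F$ in total variation. Label the neighbors of $o_1$ by an automorphism taking $o_1$ to $o$. Lemma 3, with $\delta$ arbitrarily small, then gives

$$(np_i/k)_{i\in B_{o_1}}\ \text{ converges in distribution to }\ (U_i)_{i\in B_o}. \tag{8}$$

Fix an integer $L\ge k$. We claim that, with high probability, for all $1\le l\le L$,

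$$np_i\ge kl/2\quad\text{whenever }i\notin B_{o_1}\cup\dots\cup B_{o_l}. \tag{9}$$

If $k_i=k$, then $S_i+1\le M_{l+1}+k\varepsilon_nu_n+1\le M_l$. Since the data are positive, Lemma 3 gives $p_i\ge1-(1-l/n)^k-n^{-2}$. If $1\le k_i<k$, then $i$ has no large neighbor. Thus $S_i+1\le M_{kL}$ and $p_i\ge kL/n-n^{-2}$. This proves (9).

For $k<r\le L$, take $l=\lceil r/k\rceil-1$. Then $kl<r\le2kl$, and (9) gives $N(\alpha r/n)\le kl<r$. For $r\le k$, (9) shows that only neighbors of $o_1$ contribute to $N(\alpha r/n)$. The $U_i$ have continuous laws, so (8) yields

$$P\{N(\alpha r/n)\ge r\text{ for some }1\le r\le L\}\to s(\alpha,F).$$

Letting $L\to\infty$ and using Lemma 5 proves that $e_n\to s(\alpha,F)$.

*Exact p-values.* Fix a degree $1\le m\le k$. The function $H_m$ is continuous and positive, equals one on $(-\infty,0]$, and satisfies $H_m(x)\sim m\bar F(x)$ as $x\to\infty$ [11, Sect. VIII.8]. Consequently

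$$\sup_x|H_m(cx+d)/H_m(x)-1|\to0\quad\text{as }c\to1,\ d\to0. \tag{10}$$

We first show that, for $k_i=m$,

$$P(\mu T_i/\bar X_{-i}\ge x)/H_m(x)\to1\quad\text{uniformly in }x\le\sqrt n. \tag{11}$$

The upper bound is trivial for $x\le0$. For $x>0$, the event implies that $S_i\ge(1-\varepsilon)x$ or $\bar X_{-i}<(1-\varepsilon)\mu$. The second alternative has exponentially small probability because the data are positive. It is therefore negligible compared with $H_m(\sqrt n)$.

Conversely, the event in (11) is implied by the three independent events

$$(1+2\varepsilon)x_++\varepsilon\le S_i\le\varepsilon\mu(n-1),\qquad mX_i\le\varepsilon n,\qquad \sum_{j\notin B_i\cup\{i\}}X_j\le(1+\varepsilon)\mu(n-1).$$

The last two have probability tending to one, and $H_m(\varepsilon\mu(n-1))=o(H_m(\sqrt n))$. Letting $\varepsilon\downarrow0$ and using (10) proves (11).

For the observed data, $\mu T_i/\bar X_{-i}=(1+o_P(1))S_i+o_P(1)$ uniformly in $i$, and $\max_iS_i=o_P(\sqrt n)$. By (3), (10) and (11),

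$$\max_i|p_i^0/H_{k_i}(S_i)-1|\xrightarrow{P}0. \tag{12}$$

The rest follows the usual description of extremes of heavy-tailed moving sums [8, 9]. For fixed $l$ and $i\in B_{o_l}$, we have $S_i/M_l\to1$ in probability. Hence $np_i^0=(1+o_P(1))kn\bar F(M_l)$. Outside $B_{o_1}\cup\dots\cup B_{o_L}$, the bounds on $S_i$ used for (9) show that $np_i^0\ge(1+o_P(1))kn\bar F(M_{L+1})$ if $k_i=k$, and that $np_i^0\to\infty$ uniformly, in probability, if $k_i<k$.

The $kL$ smallest values of $np_i^0$ thus converge jointly to $k\zeta_1,\dots,k\zeta_L$, each repeated $k$ times. The probability that one of them lies below its BH critical value tends to

$$P(\zeta_l\le\alpha l\text{ for some }l\le L).$$

As $L\to\infty$, this increases to the probability that a unit Poisson process reaches the line $t/\alpha$ at some $t>0$, which is $\alpha$ [21].

It remains to exclude large numbers of rejections. By (12), with high probability $p_i^0\ge H_{k_i}(S_i)/2$ for all $i$. A number of rejections in $(b,2b]$ then requires more than $b$ locations with $H_{k_i}(S_i)\le4\alpha b/n$. This count has mean at most $4\alpha b\le b/2$ and, by Lemma 1, variance at most $4\alpha bk$. Summing Chebyshev's bound over $b=kL,2kL,\dots$ gives at most $32\alpha/L$. Hence $e_n^0\to\alpha$. □

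*Proof of Theorem 4* Both parts use the following distribution. Fix $0<\eta<1$ and apply Lemma 7 with $\kappa=k-1$ and $\tau=\eta\alpha/k$. Let $X=Y+V+\Pi$ with independent summands, where:

- $Y=kv(\chi)$ if the site has mark $\chi$, and $Y=0$ if it has no mark;
- $V$ is uniform on $(0,1)$;
- $\Pi$ is Pareto with index $\rho$ with probability $\tau^2/k$, and is zero otherwise.

The law of $X$ belongs to $\mathscr R_\rho$. If the marks in $B_i\setminus\{o\}$ include $\mathcal P_r$, the sum over that set is at least $kv(\mathcal P_r)$. An independent sum of $k-1$ observations can reach this value only if $v(\mathcal M)>v(\mathcal P_r)-1$ or some $\Pi$ is non-zero. For small $\tau$, (6) therefore gives

$$U_i\le(r+o(1))\tau+\tau^2\le\alpha r/k. \tag{13}$$

(i) Let $j_r$ attain the maximum in (1), and use patterns of sizes $j_r-1$. A configuration now consists of an index $r$, a set $A\in\mathcal A(j_r,r)$ containing $o$, and a bijection from $A\setminus\{o\}$ to $\mathcal P_r$. The common neighbors of $A$ lie in $B_o$. By (13), the occurrence of any configuration implies the event in (2).

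By Lemma 6, the probabilities of the configurations add up to

$$\sum_rj_r\binom k{j_r}\theta(j_r,r)\,\frac{(j_r-1)!\,\tau}{(k-1)_{j_r-1}}=k\tau\lambda(\Gamma)=\eta\alpha\lambda(\Gamma).$$

Their number does not depend on $\alpha$. As in the proof of Theorem 2, two distinct configurations occur together with probability $o(\tau)$. Bonferroni's inequality gives $s(\alpha,F)\ge\eta\alpha\lambda(\Gamma)-o(\alpha)$. Let $\eta\uparrow1$.

(ii) For a prime $q$, the point–line incidence graph of the projective plane over $\mathbb F_q$ is vertex-transitive, has degree $q+1$, and has no 4-cycle. Fix an integer $b\ge16$. Form a graph on the pairs $(x,c)$, where $x$ is a vertex of the incidence graph and $c\in\{0,\dots,b\}$ is a *color*. Join $(x,c)$ to $(x',c')$ when $x\sim x'$ and $c\neq c'$.

Let $\Gamma$ be the disjoint union of infinitely many copies of this graph, and let $D_n$ fill the copies one after another. This is a homogeneous design with $k=(q+1)b$. We let $q\to\infty$, so that $\tau\to0$.

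If $j$ colors are drawn independently and uniformly from $\{0,\dots,b\}$, the number $Z_j$ of missed colors among $1,\dots,b$ has mean

$$\nu_j=b\{b/(b+1)\}^j.$$

Its variance is at most $\nu_j$, since the indicators of missing different colors are negatively correlated. For each $r\le b/16$, choose a pattern size $j_r\ge1$ with $8r\le\nu_{j_r}\le16r$. Chebyshev's inequality gives $P(Z_{j_r}\ge r)\ge1/2$.

Let $o=(x_0,0)$. For each of the $q+1$ vertices $x\sim x_0$, put

$$\mathcal T_x=\{(y,c):\ y\sim x,\ y\ne x_0,\ 0\le c\le b\}.$$

These sets are disjoint because the incidence graph has no 4-cycle. Let $\mathcal E_x$ be the event that, for some $r$, the marks in $\mathcal T_x$ form exactly $\mathcal P_r$ and the marked sites miss at least $r$ of the colors $1,\dots,b$. For each missed color $c$, the neighbor $(x,c)$ of $o$ is adjacent to all these marked sites. By (13), $\mathcal E_x$ implies the event in (2).

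The marks in $\mathcal T_x$ form exactly $\mathcal P_r$ with probability

$$(1+o(1))\,\tau\,\frac{(q(b+1))_{j_r}}{(k-1)_{j_r}}=(1+o(1))\frac{\tau b}{\nu_{j_r}}.$$

Given this event, their colors are asymptotically independent and uniform. Hence

$$(q+1)P(\mathcal E_x)\longrightarrow\eta\alpha\sum_{r\le b/16}\frac{P(Z_{j_r}\ge r)}{\nu_{j_r}}\ge\frac{\eta\alpha}{32}\sum_{r\le b/16}\frac1r .$$

The $q+1$ events $\mathcal E_x$ are independent, and the right-hand side is unbounded in $b$. Choosing first $b$ and then $q$ large gives $s(\alpha,F)>1-\varepsilon$. □

**Remark 3** The proof of Theorem 3 explains why the two limits differ. The exact test gives all neighbors of the maximum nearly the same p-value, which measures how surprising that maximum is. The bootstrap gives the maximum mass $1/n$ whatever its size, so it judges those neighbors by the ordinary observations around them. The body of $F$ then determines the error.

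## 4 Application to common spatial linkage matrices

### 4.1 Block weights and distance bands

Under *block weights*, the locations form groups of size $k+1$, and two locations are linked when they belong to the same group. Then $m_j=k+1-j$. Taking $j=k+1-r$ in (1) for $r\le k-1$ gives

$$\lambda(\Gamma)\ge\sum_{r=1}^{k-1}\frac1r\ge\log k .$$

Under a *distance band* with threshold $d\ge1$ on $\mathbb Z^D$, the neighbors of the origin form the set $B=\{x:0<|x|\le d\}$.

**Proposition 1** *For distance bands on $\mathbb Z^D$, we have $\lambda(\Gamma)\ge c_D\log k$, where $c_D>0$ depends only on $D$.*

*Proof* All constants depend only on $D$, and $k=|B|$ is of order $d^D$. By comparison of volumes, for $1\le t\le d$ the proportion of $B$ outside $\{t<|x|\le d-t\}$ is at most $C_1t/d$, where $C_1\ge1$.

Given $r\ge1$, put $t=C_2r^{1/D}$, with $C_2\ge1$ so large that $\{|h|\le t\}$ contains at least $r$ lattice points. Let $j=\lfloor d/(4C_1t)\rfloor$. There is $c_1>0$ such that $2\le j\le d/4\le k$ whenever $r\le c_1k$. With probability at least $3/4$, a random $j$-element set $A\subseteq B$ lies in $\{t<|x|\le d-t\}$. Every lattice point $h$ with $|h|\le t$ is then a common neighbor of $A$. Thus $P(m_j\ge r)\ge3/4$.

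For $0<|h|\le2d$, each progression $x+\mathbb Zh$ meets $B$ in at most $4d/|h|$ points, and the first of them is not in $B+h$. At least a proportion $|h|/(4d)$ of $B$ therefore lies outside $B+h$. For $|h|>2d$ the two sets are disjoint. It follows that

$$Em_j=\sum_hP(A\subseteq B+h)\le\sum_he^{-j|h|/(4d)}\le C_3(d/j)^D\le C_4r .$$

By Markov's inequality, $P(r\le m_j\le4C_4r)\ge1/2$, so $\theta(j,r)\ge1/(8C_4r)$. Summing over $r\le c_1k$ proves the claim for large $k$. The bound $\lambda(\Gamma)\ge1/k$ covers the remaining values. □

Theorems 1 and 2 now give the following bounds.

**Corollary 1** *For a homogeneous design given by block weights or by a distance band on $\mathbb Z^D$, and for every $\alpha\in(0,1)$,*

$$1-k^{-c\alpha}\le\sup_{F\in\mathscr F}\ \limsup_{n\to\infty}e_n(\alpha,F)\le\alpha(\log k+8),$$

*where $c=1$ for block weights and $c=c_D$ for distance bands.*

The worst error is thus of order $\min\{1,\alpha\log k\}$. Letting $\alpha\downarrow0$ and then $k\to\infty$ for block weights shows that the coefficient of $\log k$ in Theorem 1 cannot be reduced.

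**Remark 4** Growing neighborhoods, which are Case 2 in [18], do not restore validity. Let $D_n$ be the first $n$ points of the square spiral in $\mathbb Z^2$, and take $F$ from Theorem 2. For each integer threshold $d$, put $\alpha_d=(\log k)^{-1/2}$. Choose increasing sample sizes $n_d\ge d^3$ at which the error at level $\alpha_d$ is at least $1-k^{-c_2\alpha_d}-1/d$. Use the threshold $d$ for $n_d\le n<n_{d+1}$. Then $k\to\infty$ and $k/n\to0$. Since the error increases with the level, $\limsup_ne_n(\alpha,F)=1$ for every $\alpha\in(0,1)$.

### 4.2 Contiguity weights

For regularly varying tails, validity can be read off the linkage graph.

**Corollary 2** *Let $\rho>2$, and consider a homogeneous design in which distinct vertices have distinct neighborhoods. If $\Gamma$ has no 4-cycle, then $e_n(\alpha,F)\to\alpha$ for all $F\in\mathscr R_\rho$ and $0<\alpha<1/8$. If $\Gamma$ has a 4-cycle, then for every sufficiently small $\alpha$ there is an $F\in\mathscr R_\rho$ with $\lim_ne_n(\alpha,F)>\alpha$.*

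*Proof* Without 4-cycles, the sets $B_i\setminus\{o\}$, $i\in B_o$, are disjoint. The $U_i$ are then independent, and $s(\alpha,F)=\alpha$ by Simes's identity [22]. A 4-cycle gives $\theta(2,2)>0$, and distinct neighborhoods give $\theta(k,1)=1$. Hence $\lambda(\Gamma)>1$, and Theorems 3 and 4(i) apply. □

Under rook contiguity on $\mathbb Z^2$, four of the six pairs in $B_o$ have two common neighbors, so $\lambda(\Gamma)\ge4/3$. Under queen contiguity, the numbers of pairs in $B_o$ with $1,2,3,4$ common neighbors are $2,12,6,8$. Hence $\lambda(\Gamma)\ge1+(10+4+2)/28=11/7$.

The failure on the rook lattice already occurs at $\alpha=0.05$. Let $X=Y+V+\Pi$ with independent summands. Here $V$ is uniform on $(0,0.1)$, and $\Pi$ is Pareto with index $\rho>2$ with probability $10^{-6}$ and zero otherwise. The variable $Y$ takes the values $0,1,3/2$, with

$$P(Y\ne0)=z=0.066,\qquad P(Y=3/2)=y=0.0047.$$

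Put $g=3z^2-2z^3$. Then

$$H_3(2)\le g+3\cdot10^{-6}<\alpha/4,\qquad H_3(3/2)\le g+3y(1-z)^2+3\cdot10^{-6}<\alpha/2 .$$

Each of the four sets $B_i\setminus\{o\}$ consists of two sites diagonal to $o$ and one outer site. The event in (2) occurs if one of these sets contains two non-zero values of $Y$. By Bonferroni's inequality, this has probability at least

$$4g-4\{z(2z-z^2)^2+(1-z)z^4\}-2g^2>0.0452 .$$

It also occurs if one diagonal site has $Y=3/2$, while $Y=0$ at the other three diagonal sites and at the outer sites of the two sets containing it. This second event is disjoint from the first and has probability $4y(1-z)^5>0.0133$. By Theorem 3,

$$\lim_{n\to\infty}e_n^0(0.05,F)=0.05,\qquad\lim_{n\to\infty}e_n(0.05,F)>0.058 .$$

## 5 Final remarks

Consistency of the bootstrap at each location does not imply that a hot spot map has its nominal level. With at most $k$ neighbors per location, running BH at level $\alpha/(\log k+8)$ restores asymptotic control for every $F\in\mathscr F$. This correction does not grow with $n$, and Corollary 1 shows that its order is necessary.

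The results concern the complete null hypothesis, and they give no bound on the false discovery rate when true hot spots are present. The unfavorable distributions are specially constructed, so they do not show that any particular published map is wrong. The lower bound in Theorem 2 holds along a subsequence of sample sizes. The limits in Theorem 3 hold along the whole sequence, but the graphs that bring them close to one are not lattice distance bands.

We have not determined the best coefficient of $\log k$ for distance bands. The corresponding questions for local Moran's $I_i$ and Geary's $c_i$ also remain open, since our constructions rely on the linearity of the numerator of $G_i$.
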